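# The Price of Periodic Sampling in Edge Computing Feedback Systems: Sharp Bounds for Rayleigh and Log-Concave Event Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moothedath, Champati and Gross minimise the energy penalty of event detection over policies that wait for an offset and then sample periodically. We determine how much this restriction can cost. For a Rayleigh time to event, and for all values of the system parameters, the best such policy is within a factor $\pi^{1/4}/\Gamma(3/4)=1.0864\ldots$ of the best unrestricted policy, and this constant is sharp. For general log-concave densities no constant factor is possible. Let $M$ bound the ratio between the idle energy over the mean time to event and the energy of one sample. With a free offset and $k$ different sampling intervals, the worst-case factor over log-concave densities is $\frac2\pi\big(\ln^{(k)}\sqrt M\big)^{1/2}+O(1)$, where $\ln^{(k)}$ is the $k$-fold logarithm truncated below at one. For this class, $\log^*M+O_\rho(1)$ intervals are necessary and sufficient to guarantee any fixed factor $\rho>1$. If only an increasing failure rate is assumed, the worst-case loss is at least a power of $M$ for every fixed $k$.

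## 1 Introduction

Wearable assistants and fault monitors often leave their processing to an edge server. The terminal sends samples of a process until one of them shows that an event has occurred. Every sample costs communication energy, and every moment between the event and its detection costs idle energy. The sampling instants therefore have to be matched to the distribution of the *time to event* (TTE).

Moothedath, Champati and Gross [1] express this trade-off as an *energy penalty* and optimise two parameters, an initial offset and a sampling interval. They treat an exponential TTE, for fault detection, and a Rayleigh TTE, for video analytics. Such policies are attractive because the sensor runs at a single rate. In this paper, we ask how much any other policy could save, and how many rates are needed to obtain that saving.

### 1.1 Related Works

The energy penalty is the objective of the inspection problem of Barlow, Hunter and Proschan [2]. They give a recursion for the optimum instants and show that periodic inspection is optimal for the exponential distribution. The exponential case of [1] therefore cannot be improved. Keller [3] replaces the instants by a continuous checking density, whose optimum is proportional to the square root of the failure rate. The quantity $\sqrt{2c}\,K$ below is the cost in his approximation. Kaio and Osaki [4] compare several approximate schedules numerically.

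For edge systems, the aperiodic problem is solved by a recursion and a bisection in [5], and an approximate solution for a Rayleigh TTE is used in [6]. These works compute or approximate a schedule for a given instance. We know of no earlier sharp guarantee for the policy of [1] that holds for all parameters, and of no earlier worst-case analysis of inspection with $k$ rates. A related effect is known in quantisation, where uniform quantisers lose logarithmic factors because of the tails of the source [7].

### 1.2 Contributions

Our main tool is a lower bound on the penalty of every policy under a log-concave density. It has Keller's leading term, but it does not assume that sampling is frequent. It leads to the following results.

- For a Rayleigh TTE, no policy reduces the penalty of the best policy in the class of [1] by more than $7.96\%$, whatever the system parameters. The exact supremum is $1-\Gamma(3/4)/\pi^{1/4}$ (Proposition 1).
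- For log-concave densities, we find the worst-case loss of an offset followed by $k$ sampling intervals, up to an additive absolute constant (Proposition 2). With one interval it is $\frac{\sqrt2}{\pi}\sqrt{\ln M}+O(1)$. A reflected, truncated exponential density attains the bound for all $k$ at once.
- Log-concavity cannot be weakened to an increasing failure rate. In that class a constant factor requires $\Omega(\log M)$ intervals (Proposition 3).

Section 2 gives the model. Section 3 develops the general bounds and treats the Rayleigh distribution. Section 4 treats the worst case, and Section 5 concludes.

## 2 System Model and Problem Statement

The TTE $T\ge0$ has density $f$, CDF $F$, CCDF $\bar F=1-F$ and finite mean $\mu$. A *policy* is a sequence $\mathbf t$ of instants $0\le t_1<t_2<\cdots$ with $F(t_i)\to1$. We put $t_0=0$. Sampling stops at the first index $S\ge 1$ with $t_S\ge T$, and the wait is $W=t_S-T$. All unsuccessful samples give the same answer. Hence an adaptive policy is also such a sequence, and a randomised policy is a mixture of them.

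The energy penalty of [1] is $\alpha\mathbb E[S]+\beta\mathbb E[W]$, with $\alpha,\beta>0$. Dividing by $\beta$ and putting $c=\alpha/\beta$, we obtain the cost

$$J(\mathbf t)=\sum_{i\ge0}C(t_i,t_{i+1}),\qquad C(a,b)=c\bar F(a)+\int_a^b(b-t)f(t)\,dt. \tag{1}$$

Let $J^*$ be its infimum over all policies. Note that $J^*\ge c$. Table 1 lists the remaining notation.

| Symbol | Definition | Symbol | Definition |
|---|---|---|---|
| $P(a,b)$ | $\int_a^b f$ | $R(a,b)$ | $\int_a^b\bar F$ |
| $L(x)$ | $\int_0^xF$ | $G(x)$ | $\int_x^\infty\sqrt{f\bar F}$ |
| $K$ | $G(0)$ | $N$ | $K/\sqrt c$ |
| $f_{\max}$ | $\sup f$ | $\ell(x)$ | $\ln\big(\sup_{t\ge x}f(t)/f(x)\big)$ |

*Table 1: Notation.*

The integral in (1) equals $(b-a)\bar F(a)-R(a,b)$. In particular, $C(0,\delta)=c+L(\delta)$. A log-concave density is always taken to be continuous on its closed support. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise.

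### 2.1 Problem Statement

We call $\delta=t_1$ the *offset* and the differences $t_{i+1}-t_i$, $i\ge1$, the *sampling intervals*. We consider three sets of policies.

- $\Pi$ is the set used in [1]: there is one sampling interval $T_s$, and $\delta\ge T_s$.
- In $\Pi_k$, any offset is followed by at most $k$ consecutive *phases*, each with a constant sampling interval.
- In $\tilde\Pi_k$, any offset is followed by sampling intervals that take at most $k$ values, in any order.

Thus $\Pi\subset\Pi_1$ and $\Pi_k\subseteq\tilde\Pi_k$. For a set $\mathcal A$ of policies, let $r(\mathcal A)=\inf_{\mathbf t\in\mathcal A}J(\mathbf t)/J^*$. We study two problems.

$\hat{\mathcal Q}$: find the supremum of $r(\Pi)$ over all Rayleigh distributions and all $c>0$.

$\mathcal Q$: find the suprema of $r(\Pi_k)$ and $r(\tilde\Pi_k)$ over a class of distributions, subject to $\mu/c\le M$.

## 3 Solution to the Problem $\hat{\mathcal Q}$

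We first derive bounds that are not specific to one distribution, and then apply them to the Rayleigh case.

### 3.1 General TTE Distribution

#### 3.1.1 A lower bound for every policy

**Lemma 1.** *Let $f$ be log-concave and $0<F(x)<1$. If $x=s_0<s_1<\cdots$ and $F(s_i)\to1$, then*

$$\sum_{i\ge0}C(s_i,s_{i+1})\ \ge\ \sqrt{2c}\,G(x)+\tfrac c2\bar F(x)\big(1-\ell(x)\big). \tag{2}$$

*The right-hand side is also a lower bound on $J^*$.*

*Proof.* Cutting the sequence at the right end of the support does not increase the sum. So consider an interval $[a,b]$ in the support with $f(a)>0$. Write $d=b-a$, $P=P(a,b)$, $R=R(a,b)$, $u=\bar F(a)$ and

$$w=\int_a^b(b-t)f(t)\,dt=ud-R,\qquad\lambda=\ln\frac{\max_{[a,b]}f}{f(a)}.$$

Concavity gives $(t-a)(\ln f)'(t)\le\ln f(t)-\ln f(a)\le\lambda$ almost everywhere. Integrating by parts,

$$dP-2w=\int_a^b(t-a)(b-t)f'(t)\,dt\le\lambda w. \tag{3}$$

Put $B=u(1+\lambda/2)-P/2\ge0$. By (3), $2wB\ge udP-wP=PR$. The AM–GM and Cauchy–Schwarz inequalities now give

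$$cB+w\ge\sqrt{2cPR}\ge\sqrt{2c}\int_a^b\sqrt{f\bar F}.$$

Moreover, $C(a,b)=cB+w+cP/2-cu\lambda/2$. We sum over the intervals. The masses $P$ add up to $\bar F(x)$, each $u$ is at most $\bar F(x)$, and the values $\lambda$ add up to at most $\ell(x)$ because $f$ is unimodal. This proves (2).

For the last claim, take any policy, drop the intervals before $x$, and start the interval containing $x$ at $x$. Since $C(a,b)$ is non-increasing in $a$, this does not increase the sum. ∎

#### 3.1.2 The cost of a periodic phase

**Lemma 2.** *Let $x<y\le\infty$, $P=P(x,y)>0$ and $R=R(x,y)$. Suppose that $[x,y)$ is divided into intervals of length $d$, and let $C_d$ be their total cost. Then*

$$C_d\le cR/d+(c+d)P. \tag{4}$$

*If $f$ is unimodal and $f\le f^\circ$ on $(x,y)$, then*

$$\frac{cR}d+\frac{dP}2-\frac{d^2f^\circ}8\ \le\ C_d\ \le\ \frac{cR}d+\frac{(c+d)P}2+\frac{(c+d)df^\circ}8. \tag{5}$$

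*Proof.* Let $w$ be the total waiting cost and $s_i$ the left endpoints. Since $w=d\sum\bar F(s_i)-R$, we have $C_d=cR/d+(1+c/d)w$. The bound $w\le dP$ gives (4).

Next, $w-dP/2=\int_x^y\omega f$, where $\omega(t)$ is the midpoint of the interval containing $t$, minus $t$. A primitive of $\omega$ takes values in $[0,d^2/8]$. Hence $|\int_H\omega|\le d^2/8$ for every interval $H$. The superlevel sets of $f$ are intervals, so integrating over the levels gives $|w-dP/2|\le d^2f^\circ/8$. This proves (5). ∎

If $y$ is finite, we can round any $d$ down to $(y-x)/\lceil(y-x)/d\rceil$. This increases $cR/d$ by at most $cR/(y-x)\le c$. Hence $[x,y)$ can always be covered by one phase of cost at most

$$2\sqrt{cPR}+2c. \tag{6}$$

If $f$ is unimodal, it can also be covered by one phase of cost at most

$$\sqrt{2cPR}+2c+\tfrac18(c+d)df_{\max},\qquad d=\sqrt{2cR/P}. \tag{7}$$

#### 3.1.3 The optimum penalty

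Write $x_p=F^{-1}(p)$ and $I(p)=f(x_p)$. We use the standard fact that $I$ is concave when $f$ is log-concave [8]. Indeed, $I'(p)=(\ln f)'(x_p)$. It follows that $I(p)/p$ is non-increasing, $I(p)/(1-p)$ is non-decreasing, and $I(p)\ge f_{\max}\min\{p,1-p\}$.

**Lemma 3.** *Let $f$ be log-concave. Then $K^2\le\mu$ and $f_{\max}\le4/K^2$. For $0<p\le\frac12$,*

$$L(x_p)\le13K^2p,\qquad x_{1/2}-x_p\le13K^2\ln\tfrac1p,\qquad K-G(x_p)\le8K\sqrt p,$$

$$\ell(x_p)\le\ln\tfrac1p,\qquad R(x_p,\infty)\le K^2\Big(\tfrac4{\pi^2}\ln\tfrac1p+O(1)\Big).$$

*Proof.* The first claim is the Cauchy–Schwarz inequality. A change of variable gives $K=\int_0^1\sqrt{(1-u)/I(u)}\,du$. The bounds on $f_{\max}$ and $\ell$ then follow from $I(u)\ge f_{\max}\min\{u,1-u\}$.

Let $g(p)=\int_p^1\sqrt{(1-u)/u}\,du$. Since $I(u)\le uI(p)/p$ for $u\ge p$, we get

$$\frac1{I(p)}\le\frac{K^2}{p\,g(p)^2}.$$

For $p\le\frac12$ we have $g(p)\ge\frac\pi4-\frac12$ and $g(p)=\frac\pi2-O(\sqrt p)$. Thus $g(p)^{-2}\le13$ and $g(p)^{-2}=4/\pi^2+O(\sqrt p)$.

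The quantities $L(x_p)$, $x_{1/2}-x_p$, $K-G(x_p)$ and $R(x_p,\infty)$ are, respectively,

$$\int_0^p\frac{u\,du}{I(u)},\qquad\int_p^{1/2}\frac{du}{I(u)},\qquad\int_0^p\sqrt{\frac{1-u}{I(u)}}\,du,\qquad\int_p^1\frac{1-u}{I(u)}\,du.$$

Insert the bound on $1/I(u)$ for $u\le\frac12$. For $u\ge\frac12$, use $(1-u)/I(u)\le1/(2I(\frac12))\le13K^2$. ∎

As usual, $\log^*x$ is the number of times $\ln$ must be applied to $x$ to reach a value at most one.

**Lemma 4.** *Let $f$ be log-concave and $N\ge2$. Then*

$$J^*\ge\sqrt{2c}\,K\big(1-O(N^{-1}\ln N)\big). \tag{8}$$

*For every integer $n\ge64$, there is a policy with at most $\log^*N+n^2$ phases and*

$$J\le\sqrt{2c}\,K\Big(1+O\big(n^{-1/4}+(n^3+\log^*N)/N\big)\Big). \tag{9}$$

*In particular, $J^*=\sqrt{2c}\,K\,(1+O(N^{-1/16}))$.*

*Proof.* For (8), apply Lemma 1 at the quantile $N^{-2}$. Then use Lemma 3 and $c=\sqrt c\,K/N$. The policy for (9) has three parts.

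*Left tail.* Let $b_0=\frac14\ln n\ge1$, $b_{j+1}=e^{b_j}$ and $h=\log^*N$, so that $b_h\ge N$. Put the offset at the quantile $e^{-4b_h}$, at cost $O(c)$. For each $j<h$, use one phase between the quantiles $e^{-4b_{j+1}}$ and $e^{-4b_j}$. Here $P\le e^{-4b_j}$ and $R\le52K^2e^{b_j}$. By (6), this phase costs $O(\sqrt c\,Ke^{-b_j})+2c$. Since $b_{j+1}\ge b_j+1$, these costs add up to $O(\sqrt c\,Kn^{-1/4})+2ch$.

*Centre.* Divide the quantiles $[\frac1n,1-\frac1n]$ into cells of mass $n^{-2}$, and use one phase per cell. Within a cell, each of $1-u$ and $I(u)$ varies by a factor of at most $1+\frac1n$. Hence $\sqrt{PR}\le(1+\frac1n)\int\sqrt{f\bar F}$, the integral being over the cell. Also $d^2=2cR/P\le2cn/f_{\max}$. Together with $cf_{\max}\le4/N^2$, this gives $(c+d)df_{\max}=O(cn)$. By (7), the cells cost at most $(1+\frac1n)\sqrt{2c}\,K+O(cn^3)$ in total.

*Right tail.* Here $P=1/n$ and $R=O(K^2)$. By (6), one phase costs $O(\sqrt c\,Kn^{-1/2})+2c$.

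Adding the three parts gives (9). The last claim follows with $n=\max\{64,\lceil N^{1/4}\rceil\}$. ∎

### 3.2 Rayleigh Distributed TTE

We now take $\bar F(t)=e^{-t^2/2}$. Then $\mu=\sqrt{\pi/2}$ and $K=2^{-1/4}\Gamma(3/4)$, and we put

$$\kappa=\frac{\sqrt\mu}K=\frac{\pi^{1/4}}{\Gamma(3/4)}=1.08643\ldots$$

Keller's approximation suggests $\kappa$ as the limit of $r(\Pi)$ when $c\to0$. We show that it is an upper bound for every $c$. The first step is to see that a good policy does not start too early. Define

$$\chi(\delta)=\frac{F(\delta)^2}{f(\delta)}=\frac{4\sinh^2(\delta^2/4)}\delta,$$

which increases from $0$ to $\infty$.

**Lemma 5.** *Every policy can be replaced, without increasing its cost, by one whose offset satisfies $c\le\chi(\delta)$.*

*Proof.* We have $C(0,t)+C(t,t_2)=C(0,t_2)-A(t)$, where $A(t)=F(t)(t_2-t+c)-c$.

If $A(t_1)>0$, move $t_1$ to a maximiser $\delta$ of $A$ on $[0,t_2]$. It is an interior point, since $A$ is negative at both ends. The first-order condition, which is that of [2], reads $t_2-\delta+c=F(\delta)/f(\delta)$. So $A(\delta)>0$ gives $\chi(\delta)>c$.

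If $A(t_1)\le0$, delete $t_1$ and repeat. Since $t_i\to\infty$, the required inequality is reached after finitely many steps. ∎

For a given $\delta$, write $p=\bar F(\delta)$, $R=R(\delta,\infty)$, and

$$m=\frac Rp=\int_0^\infty e^{-\delta s-s^2/2}ds,\qquad z=\delta m=\int_0^\infty e^{-v-v^2/(2\delta^2)}dv.$$

Thus $m$ is the Gaussian Mills ratio, which decreases from $\mu$, while $z$ increases from $0$ to $1$. We use the standard values $m(0)<1.2534$, $m(\frac14)<1.0379$ and $0.6556<m(1)<0.6557$.

**Lemma 6.** *The function $\Psi(\delta)=\kappa G(\delta)-\sqrt{pR}$ is non-negative, and*

$$\Psi(\delta)\ge\begin{cases}\delta\,(0.432-0.703\sqrt\delta+0.27\,\delta),&0\le\delta\le\frac14,\\ 0.037,&\frac14\le\delta\le1,\\ 0.064\,zp/\sqrt\delta,&\delta\ge1.\end{cases}$$

*Proof.* We have $\Psi(0)=\Psi(\infty)=0$ and

$$\Psi'(\delta)=p\sqrt\delta\,\Big(\frac{1+z}{2\sqrt z}-\kappa\Big). \tag{10}$$

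The fraction decreases from $\infty$ to $1$. So $\Psi$ first increases and then decreases, and is non-negative.

For $\delta\le\frac14$, use $z\le\mu\delta<1$ and $p\ge0.969$ in (10). This gives $\Psi'\ge0.969\,(0.446-1.087\sqrt\delta+0.559\,\delta)$, where the bracket is positive. Integration proves the first case, which includes $\Psi(\frac14)\ge0.037$.

The alternating series for $\int_0^1\sqrt t\,e^{-t^2/2}dt$ and the value $K=1.03044\ldots$ give

$$G(1)\ge K-\big(\tfrac23-\tfrac17+\tfrac1{44}-\tfrac1{360}+\tfrac1{3648}\big)>0.4864.$$

At $\delta=1$ we have $\sqrt{pR}=e^{-1/2}\sqrt{m(1)}<0.4912$. Hence $\Psi(1)>0.037$, and unimodality proves the second case.

For $\delta\ge1$ we have $z>0.6556$, so the bracket in (10) is below $-0.064$. Integrating from $\delta$ to $\infty$ gives $\Psi\ge0.064\sqrt\delta\,R$, which is the third case. ∎

**Lemma 7.** *Let $0<c\le\chi(\delta)$. The policy with offset $\delta$ and constant interval $d=\sqrt{2cm}$ costs at most $\kappa$ times as much as any policy with offset $\delta$.*

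*Proof.* Let $U$ be the cost of the periodic policy and $J$ that of the other policy. Put $f^\circ=f(\max\{\delta,1\})$. With all functions evaluated at $\delta$, (5) and (2) give

$$U\le c+L+\sqrt{2cpR}+\tfrac{cp}2+\tfrac18(c+d)df^\circ,\qquad J\ge c+L+\sqrt{2c}\,G+\tfrac{cp}2(1-\ell).$$

Therefore $(\kappa J-U)/c\ge D$, where

$$D=(\kappa-1)\Big(1+\frac p2+\frac Lc\Big)+\sqrt{\frac2c}\,\Psi-\frac{\kappa p\ell}2-f^\circ\Big(\frac m4+\frac d8\Big).$$

We show that $D\ge0$. We use $d^2\le2\chi z/\delta$ and

$$L\ge\frac{\int_0^\delta Ff}{\max_{[0,\delta]}f}=\frac{F(\delta)^2}{2\max_{[0,\delta]}f}. \tag{11}$$

*Case $\delta\le1$.* By (11), $L/c\ge\frac12$. Also $p\ge e^{-1/2}$, so the first term of $D$ is at least $0.1557$.

We have $\chi\le4\sinh^2(\frac14)\,\delta^3\le0.2553\,\delta^3$. Hence $\sqrt{2/c}\ge2.798\,\delta^{-3/2}$ and $d\le0.579$. Since $f^\circ=e^{-1/2}$, we get $f^\circ d/8\le0.0439$. The term $f^\circ m/4$ is at most $0.1901$, and at most $0.1574$ if $\delta\ge\frac14$. Finally,

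$$\ell=\ln\frac1\delta-\frac{1-\delta^2}2\le\frac{1-\delta}{\sqrt\delta}-(1-\delta)\sqrt\delta=\frac{(1-\delta)^2}{\sqrt\delta}.$$

It is therefore enough to prove

$$\Psi\ge0.195\,\delta(1-\delta)^2+\gamma\,\delta^{3/2}, \tag{12}$$

with $\gamma=0.028$ for $\delta\le\frac14$ and $\gamma=0.017$ for $\delta>\frac14$.

For $\delta\le\frac14$, use Lemma 6 and $(1-\delta)^2\le1-1.75\,\delta$. Then (12) follows from $0.237-0.731\sqrt\delta+0.611\,\delta\ge0$. This holds because the quadratic in $\sqrt\delta$ has a negative discriminant.

On $(\frac14,0.6]$, the right-hand side of (12) is at most $0.195\cdot\frac4{27}+0.017\cdot0.6^{3/2}<0.037$. On $[0.6,1]$, it is at most $0.195\cdot0.096+0.017<0.037$. Lemma 6 completes this case.

*Case $\delta\ge1$.* Now $\ell=0$ and $f^\circ=\delta p$. By (11), $L/c\ge\sqrt e\,\delta p/2$. So the first term of $D$ is at least $0.0864+p\,(0.0432+0.0712\,\delta)$. For the other terms, we have

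$$\sqrt{\frac2c}\,\Psi\ge\frac{0.0452\,zp}{\sinh(\delta^2/4)},\qquad\frac{f^\circ m}4=\frac{zp}4,\qquad\frac{f^\circ d}8\le\frac{\sqrt{2p}\,(1-p)}8<0.0681.$$

Since $p\ge zp$, it follows that

$$D\ge0.0183-zp\,E,\qquad E=0.2068-0.0712\,\delta-\frac{0.0452}{\sinh(\delta^2/4)}.$$

If $\delta\ge\frac74$, then $E\le0.0822$ and $p<0.217$.

If $1\le\delta\le\frac74$, then $\sinh(\delta^2/4)\le0.2752\,\delta^2$. The AM–GM inequality gives $0.0356\,\delta+0.0356\,\delta+0.164\,\delta^{-2}\ge0.1776$. So $E\le0.0292$, while $p<0.607$.

In both ranges $zpE<0.018$, and hence $D>0$. ∎

The next statement allows a minimum task time $t_{\min}$, modelled as a shift.

**Proposition 1.** *Let $T=t_{\min}+\sigma X$, where $t_{\min}\ge0$, $\sigma>0$ and $X$ is standard Rayleigh. For all $\alpha,\beta>0$,*

$$r(\Pi)\le\frac{\pi^{1/4}}{\Gamma(3/4)}.$$

*Moreover, $r(\Pi)$ tends to this constant as $\alpha/(\beta\sigma)\to0$.*

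*Proof.* Rescale time so that $\sigma=1$. Samples before $t_{\min}$ can be deleted, and shifting a policy by $t_{\min}$ preserves $\delta\ge T_s$. So it is enough to take $t_{\min}=0$, prove the upper bound for $\Pi$, and prove the lower bound for $\Pi_1$.

Take any policy, of cost $J$, and apply Lemmas 5 and 7. If $d\le\delta$, the resulting periodic policy lies in $\Pi$ and we are done.

Suppose that $d>\delta$. Since $d^2\le8\sinh^2(\delta^2/4)/\delta^2$, which is at most $\delta^2$ for $\delta\le2.4$, we must have $\delta>2.4$. Also $c=d^2\delta/(2z)>\delta^3/2$. We use the interval $\delta$ instead of $d$. By (4) and $R\le p/\delta$, the cost is at most

$$c+L+cp\,(1+3\delta^{-2})\le1.0855\,c+L\le\kappa(c+L)\le\kappa J.$$

For sharpness, let $c\to0$. Lemma 4 gives $J^*\sim\sqrt{2c}\,K$. Consider policies in $\Pi_1$ of cost $O(\sqrt c)$, with offset $\delta$ and interval $d$. The term $L(\delta)$ forces $\delta\to0$. The wait in $[\delta,\delta+d]$ then forces $d\to0$. By the lower bound in (5), their cost is at least

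$$(1-o(1))\big(c\mu/d+d/2\big)\ge(1-o(1))\sqrt{2c\mu}.$$

The ratio therefore tends to $\sqrt\mu/K=\kappa$. ∎

## 4 Solution to the Problem $\mathcal Q$

The conclusion of [1] points to other distributions, such as the exponentially modified Gaussian, whose density is log-concave. Such a density may have a long left tail. A single rate must then either skip this tail or sample it as often as the bulk. Each additional rate turns out to cover an exponentially longer part of it.

### 4.1 Log-Concave TTE Distributions

Let $\phi(x)=\max\{1,\ln x\}$, and let $\Lambda_k=\phi^{(k)}(\sqrt M)$ be its $k$-th iterate at $\sqrt M$.

**Lemma 8.** *If $f$ is log-concave and $\mu/c\le M$, then $r(\Pi_k)\le\frac2\pi\sqrt{\Lambda_k}+O(1)$.*

*Proof.* Put the offset at the median and apply (6) and Lemma 3. This gives a policy in $\Pi_1$ with

$$J=O\big(c(1+N^2)\big). \tag{13}$$

Since $J^*\ge c$, we may assume that $N$ exceeds a large absolute constant.

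Let $y_0=N$ and $y_j=\phi(y_{j-1})$. Let $h$ be the smaller of $k$ and the first index $j$ with $y_j=1$. Since $N\le\sqrt M$ by Lemma 3, we have $y_h=y_k\le\Lambda_k$. Also $y_j\le y_{j-1}/2$ whenever $y_j>1$. Hence $h=O(\ln N)$ and $\sum_{j\le h}1/y_j=O(1)$.

For $1\le j\le h$, put $p_j=e^{-y_j}y_j^{-2}$. These numbers increase with $j$, are below $\frac12$, and satisfy

$$p_j\le\frac1{y_{j-1}y_j^2},\qquad\ln\frac1{p_j}=y_j+2\ln y_j\le3y_j.$$

Place the offset at $x_{p_1}$. By Lemma 3, it costs at most $c+13K^2/N=O(\sqrt c\,K)$.

For $1\le j<h$, use one phase on $[x_{p_j},x_{p_{j+1}})$. There $PR\le p_{j+1}\cdot39K^2y_j\le39K^2/y_{j+1}^2$. By (6), these phases together cost $O(\sqrt c\,K)+2ch=O(\sqrt c\,K)$.

The last phase covers $[x_{p_h},\infty)$. There $\frac12\le P\le1$, and Lemma 3 gives $\sqrt R\le K\big(\frac2\pi\sqrt{y_h}+O(1)\big)$. The last term of (7) is $O(cy_h)=O(\sqrt c\,K)$, because $d^2=O(cK^2y_h)$ and $f_{\max}\le4/K^2$.

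The total cost is thus at most $\sqrt{2c}\,K\big(\frac2\pi\sqrt{y_h}+O(1)\big)$. Dividing by (8) and using $y_h\le\ln N$ completes the proof. ∎

The matching example does not depend on $k$.

**Lemma 9.** *Let $M$ exceed a large absolute constant. Put $b=\ln M$, $c=b/M$ and*

$$f(t)=\frac{e^{t-b}}{1-1/M},\qquad0\le t\le b.$$

*Then $\mu/c\le M$, and $r(\tilde\Pi_k)\ge\frac2\pi\sqrt{\Lambda_k}-O(1)$ for every $k\ge1$.*

*Proof.* Clearly $\mu\le b$. Here $I(p)=p+1/(M-1)$, so $\frac13\le K\le\frac\pi2$. Lemma 4 gives

$$J^*\le\tfrac\pi2\sqrt{2c}\,\big(1+O(1/b)\big).$$

Take a policy in $\tilde\Pi_k$ and write its cost as $\sqrt{2c}\,Q_0$. It is enough to prove that $Q_0\ge\sqrt{\Lambda_k}-O(1)$. We may assume $Q_0\le b$.

*The offset.* For $t\le b$ we have $L(t)\ge e^{t-b}-(1+b)/M$. Since $L(t_1)\le\sqrt{2c}\,b$, the length $\xi=b-t_1$ satisfies

$$\xi\ge b/2-O(\ln b). \tag{14}$$

*Reduction to a partition.* Partition $[t_1,b)$ into at most $k$ non-empty sets $A_j$, according to the length $d_j$ of the sampling interval that covers each point. Let $l_j$, $P_j$ and $R_j$ be the integrals of $1$, $f$ and $\bar F$ over $A_j$.

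By (3) with $\lambda=d$, an interval of length $d$ and mass $P$ inside the support has waiting cost at least $Pd/(2+d)$. If only an initial part of length $d'$ lies in the support, the waiting cost is at least $P\big(d'/(2+d')+d-d'\big)$, which is again at least $Pd/(2+d)$. The sampling cost of an interval is at least $cR/d$. So the intervals of length $d_j$ cost at least

$$\frac{cR_j}{d_j}+\frac{P_jd_j}{2+d_j}=\frac{cR_j(2+d_j)}{2d_j}+\frac{P_jd_j}{2+d_j}-\frac{cR_j}2\ \ge\ \sqrt{2cP_jR_j}-\frac{cR_j}2.$$

Since $F\le f$ on $[0,b]$, we have $l_j\le R_j+P_j$. Hence $\sqrt{P_jl_j}\le\sqrt{P_jR_j}+P_j$. Summing, and using $\sum R_j\le b$, we obtain

$$Q:=\sum_j\sqrt{P_jl_j}\le Q_0+2.$$

*Growth of the parts.* Number the sets so that $u_j=l_j/P_j$ is non-decreasing. Put $s_j=l_1+\dots+l_j$, with $s_0=0$, and $\tau_j=\sum_{i>j}P_i$. Since $Q=\sum P_i\sqrt{u_i}=\sum l_i/\sqrt{u_i}$, we have

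$$Q\ge\tau_j\sqrt{u_{j+1}}\qquad\text{and}\qquad Q\ge l_{j+1}/\sqrt{u_{j+1}}.$$

Multiplying gives $l_{j+1}\le Q^2/\tau_j$.

The sets with index above $j$ have total length $\xi-s_j$. Their mass is smallest when they lie at the left end of $[t_1,b)$, so $\tau_j\ge e^{-s_j}-e^{-\xi}$. Put $\xi'=\xi-\ln b$ and $q=Q^2/(1-1/b)$. Then

$$s_{j+1}\le s_j+qe^{s_j}\qquad\text{whenever }s_j\le\xi'. \tag{15}$$

*Iteration.* Let $B=\ln(2q+2)$, so that $e^B\ge1+q+B$. Let $h\le k$ be the first index with $s_h>\xi'$. It exists because the lengths add up to $\xi$. For $j<h$, (15) gives $s_{j+1}+B\le e^{s_j+B}$. It also gives $s_1\le q$. Applying $\phi$ repeatedly, we obtain

$$\phi^{(k-1)}(\xi')\le\phi^{(h-1)}(\xi')\le q+B+1.$$

Since $Q\le Q_0+2\le b+2$, the square root of the right-hand side is at most $Q_0+O(1)$.

By (14), $\sqrt{\xi'}\ge\sqrt{\Lambda_1}-O(1)$. The map $x\mapsto\sqrt{\phi(x^2)}$ is non-decreasing and $1$-Lipschitz. Hence $\sqrt{\phi^{(k-1)}(\xi')}\ge\sqrt{\Lambda_k}-O(1)$, uniformly in $k$. This proves the required bound on $Q_0$. ∎

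**Proposition 2.** *Let $k\ge1$ and $M\ge1$. Over all log-concave densities on $[0,\infty)$ and all $c$ with $\mu/c\le M$, both $\sup r(\Pi_k)$ and $\sup r(\tilde\Pi_k)$ equal*

$$\frac2\pi\sqrt{\phi^{(k)}\big(\sqrt M\big)}+O(1),$$

*uniformly in $k$ and $M$. For every fixed $\rho>1$, and for each of the two suprema, the least $k$ that makes it at most $\rho$ is $\log^*M+O_\rho(1)$.*

*Proof.* The first claim follows from Lemmas 8 and 9 and $r(\tilde\Pi_k)\le r(\Pi_k)$. For bounded $M$, the lower bound is absorbed in the $O(1)$ term.

A factor of at most $\rho$ thus requires $\Lambda_k=O_\rho(1)$, that is, $k\ge\log^*M-O_\rho(1)$.

Conversely, choose $n$ and then $N_0$ large enough in terms of $\rho$. If $N\ge N_0$, then (8) and (9) give the factor $\rho$ with at most $\log^*M+n^2$ phases.

If $N<N_0$, take a policy with $J\le\sqrt\rho\,J^*$. By (13), $J=O_\rho(c)$, so $j\bar F(t_j)\le\mathbb E[S]=O_\rho(1)$ for every $j$. Keep its first $j$ samples and continue periodically. For $j$ large in terms of $\rho$, the instant $t_j$ lies beyond the median. The last phase then has $P=O_\rho(1/j)$ and $R=O(K^2)=O_\rho(c)$. It costs nothing if $P=0$. Otherwise, by (4), it can be given cost at most $2\sqrt{cPR}+cP=O_\rho(cj^{-1/2})$. Since $J^*\ge c$, some $j=O_\rho(1)$ gives a policy in $\Pi_j$ with factor at most $\rho$. ∎

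### 4.2 TTE Distributions with Increasing Failure Rate

Every log-concave density has a non-decreasing failure rate $f/\bar F$. We now show that this weaker property does not give the guarantee of Proposition 2.

**Proposition 3.** *For all integers $n>k\ge1$ and all $M\ge1$, there is an instance with non-decreasing failure rate and $\mu/c\le M$ such that*

$$r(\tilde\Pi_k)\ge2^{-10}\,(1-k/n)\,M^{1/(2n)}.$$

*Proof.* Let $c=1$ and $A=(M/2)^{1/(2n)}$. If $A<2$, the claimed bound is below one. So assume $A\ge2$.

Starting at time zero, place blocks $B_{n-1},\dots,B_0$ one after another. Block $B_j$ has length $l_j=A^{2j+2}$ and carries mass $\theta A^{-2j}$ uniformly, where $\theta\in[\frac34,1]$ normalises the total. The total length is at most $M$. The density is non-decreasing on its support, and hence so is the failure rate. Applying (6) to each block gives $J^*\le n(2A+2)\le3nA$.

Take a policy in $\tilde\Pi_k$. For at least $n-k$ indices $j$, none of its sampling intervals has a length in $(A^{2j},A^{2j+2}]$. Fix such a $j$, and let $H_j$ be the first half of $B_j$. On $H_j$ we have $\bar F\ge\frac38$. Call a sampling interval *short* if its length is at most $A^{2j}$.

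If short intervals cover at least half of $H_j$, then at least $A^2/4$ of them meet $H_j$. Their sampling cost is at least $3A^2/32$.

Otherwise, more than half of $H_j$ is covered by $[0,t_1]$ and by intervals longer than $l_j$. At most two of these overlap $H_j$ in a set of positive length. So one of them covers a part of $H_j$ of length at least $l_j/8$. Events in that part have waiting cost at least $\theta A^{-2j}l_j/128\ge3A^2/512$.

These costs add over $j$. Indeed, the sets $H_j$ are disjoint, and a short interval meeting $H_j$ has length at most $l_j/4$, so it meets no other $H_i$. Therefore $r(\tilde\Pi_k)\ge(1-k/n)A/512$, which implies the claim. ∎

The choice $n=k+1$ gives a loss of $\Omega(M^{1/(2k+2)}/k)$. For the policy of [1], this is $\Omega(M^{1/4})$. The choice $n=2k$ shows that a constant factor requires $\Omega(\log M)$ sampling intervals.

## 5 Conclusion and Future Scope

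We compared periodic sampling after an offset with unrestricted sampling. For the two distributions treated in [1], little can be gained: nothing for the exponential distribution, by [2], and less than $7.96\%$ of the penalty for the Rayleigh distribution. The relative saving in total energy is smaller still, since the total adds a positive term common to all policies.

This conclusion does not extend to all log-concave densities. There, any fixed number of rates can lose an unbounded factor, while $\log^*M+O_\rho(1)$ rates suffice for any fixed factor $\rho>1$.

The additive constants in Proposition 2 have not been made explicit, so that result describes growth in $M$ and gives no numerical guarantee for a particular device. We have also not proved a matching upper bound for Proposition 3. A further question is which other families share the property in Proposition 1 that the loss is largest in the limit of cheap samples.
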